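# The Third and Fourth Query: Minimax Regret of Multi-Point Bandit Algorithms for Nonstationary Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In bandit convex optimization, two evaluations of each loss already give the optimal dependence on the horizon. We show that this fails when the task is to track stationary points of drifting nonconvex losses. Regret is the cumulative squared gradient norm at the queried points. With horizon $T$, dimension $d$ and variation budget $W$, the known bound is $\sqrt{dTW}$. Up to logarithms, we determine the minimax regret for every fixed number $k\ge2$ of queries per round, in fixed and in high dimension, with and without a Lipschitz Hessian. For smooth losses in fixed dimension, two points give $\sqrt{TW}$ and three give $T^{3/7}W^{4/7}$. With a Lipschitz Hessian in high dimension, two and three points both give $T^{7/15}(dW)^{8/15}$, and four give $T^{3/7}(dW)^{4/7}$. Further points do not help in these regimes. The algorithms for Lipschitz Hessians need no knowledge of $W$.

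## 1 Introduction

A learner faces losses $f_t=\mathbb E[F_t]$ on $\mathbb R^d$, for $t=1,\dots,T$. In round $t$ it picks $k$ points and sees the values of one random function $F_t$ at those points. For convex losses, $k=2$ already gives the $\sqrt T$ regret of full information, and more points only improve the dependence on $d$ [ADX10, DJWW15, Sha17].

For nonconvex losses, Hazan, Singh and Zhang [HSZ17] proposed measuring regret by gradients. Roy, Balasubramanian, Ghadimi and Mohapatra [RBGM19] combined this idea with the variation budget of [BGZ15]. They proved that two-point gradient descent has gradient-size regret $O(\sqrt{dTW})$. They also introduced a bandit Newton method built on a three-point Hessian estimator, but its analysis needs at least $T^{4/3}$ queries in every round. They asked for lower bounds and for parameter-free algorithms. Later work treats other budgets and constraints [Hal26]. We know of no improvement on $\sqrt{dTW}$ with a bounded number of queries per round. A basic question about the multi-point approach therefore remains: are queries beyond the second worth anything?

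Offline theory does not settle this. An $\epsilon$-stationary point can be found with about $\epsilon^{-3}$ stochastic gradients by variance reduction [FLLZ18], or with about $\epsilon^{-7/2}$ by using a Lipschitz Hessian [TSJ+18, FLZ19]. These guarantees concern one output point of one fixed function. Here the function drifts and every query is charged, and the iterates of stochastic gradient descent gain nothing from a Lipschitz Hessian [DS20]. The offline lower bounds of [CDHS20, ACD+23, XY26] count queries, so they do not measure this charge either.

**Our Contributions:** Let $\delta=dW/T$. Theorem 2.1 states the rates, and Table 1 lists their exponents.

- **The third point:** For smooth losses, the bound $T\delta^{1/2}$ of [RBGM19] is optimal with two points. In every fixed dimension, including $d=1$, three points achieve $T\delta^{4/7}$ under the same assumptions. No larger fixed $k$ does better.
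- **The fourth point:** With a Lipschitz Hessian, four points achieve the optimal rate $T\delta^{4/7}$ in every dimension. In high dimension, the minimax regret with two or three points is $T\delta^{8/15}$.
- **Unknown variation:** All our upper bounds for Lipschitz Hessians hold without knowledge of $W$.

The exponent $8/15$ has a simple explanation. A drift of size $\epsilon^{3/2}$ can pose a new quadratic problem with condition number $\epsilon^{-1/2}$. Estimating a gradient to constant relative accuracy costs regret about $d$. With four points, one such estimate is enough to solve the problem. With two or three, the learner must pay for $\epsilon^{-1/4}$ of them. Balancing $T\epsilon^2$ against $dW\epsilon^{-3/2}$ or $dW\epsilon^{-7/4}$ gives the two rates.

### 1.1 Motivating Application

The application behind [RBGM19] is policy optimization in a changing environment. A round is an episode, and $k$-point feedback means running $k$ policies on the same random scenario. Every deployed policy should be nearly stationary, including those deployed to explore. Our results say how many parallel policies are worth running.

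## 2 Preliminaries

Before round $t$, an adversary that has seen the earlier rounds fixes the law of $F_t$, with mean $f_t$. Given the past, the learner's points $x_{t,1},\dots,x_{t,k}$ are independent of $F_t$. We use the assumptions of [RBGM19], with constants scaled to one.

**Assumption 2.1 (Lipschitz function and gradient).** Almost surely, $F_t$ and $\nabla F_t$ are $1$-Lipschitz.

**Assumption 2.2 (Lipschitz Hessian).** The Hessian $\nabla^2f_t$ is $1$-Lipschitz in operator norm.

**Definition 2.1 (Uncertainty set).** The losses have budget $W\ge1$ if, almost surely,
$$f_1(0)-\inf f_1+\sum_{t<T}\|f_t-f_{t+1}\|_\infty\le W.$$
The *drift* over an interval of rounds is the corresponding part of the sum. Note that $f_t(0)-\inf f_s\le2W$ for all $s,t$.

**Definition 2.2 (Gradient-size regret).** The regret is
$$\mathbb E\sum_{t\le T}\max_{i\le k}\|\nabla f_t(x_{t,i})\|^2.$$
Its minimax value is $\mathfrak R_k^G$ under Assumption 2.1, and $\mathfrak R_k^H$ under both assumptions.

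This is the regret of [RBGM19, Definition 3.1], with all queried points charged as in [ADX10]. Both minimax values are nonincreasing in $k$, and $\mathfrak R_k^H\le\mathfrak R_k^G$.

Throughout, $\delta=dW/T$ is below a small absolute constant. The constants $c,C$ may depend on $k$. They depend on $d$ only in statements about fixed $d$. A tilde hides powers of $\log T$.

**Theorem 2.1.**

1. In every dimension, $\mathfrak R^G_2=\tilde\Theta(T\delta^{1/2})$. If $d\ge\delta^{-1/2}$, the same holds for $\mathfrak R_k^G$ with any $k\ge2$.
2. For fixed $d$, we have $\mathfrak R_k^G=\tilde\Theta(T\delta^{4/7})$ for $k\ge3$, and $\mathfrak R_k^H=\tilde\Theta(T\delta^{4/7})$ for $k\ge2$.
3. In every dimension, $\mathfrak R_k^H=\tilde\Theta(T\delta^{4/7})$ for $k\ge4$.
4. In every dimension, $\mathfrak R_2^H=\tilde O(T\delta^{8/15})$. If $d\ge\delta^{-8/3}$, then $\mathfrak R_2^H$ and $\mathfrak R_3^H$ are both $\tilde\Theta(T\delta^{8/15})$.

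All lower bounds use mean losses fixed in advance. They also use independent noise, except the bound for $k=3$ in part 4, where the noise law depends on past queries.

A *gradient sample* at $x$ is
$$G_t(x)=\frac d\nu\big(F_t(x+\nu e_i)-F_t(x)\big)e_i,$$
where $i$ is uniform and $\nu=T^{-10}$. A *Hessian sample* in a unit direction $v$ is
$$Y_t=\big(G_t(x+\sqrt\nu\,v)-G_t(x)\big)/\sqrt\nu,$$
with the same $i$ in both terms. It uses four points, as in [Spa00].

Both samples have norm at most $2d$ and second moment at most $4d$. Their means are within $T^{-3}$ of $\nabla f_t(x)$ and, under Assumption 2.2, of $\nabla^2f_t(x)v$. By the descent lemma, the update $x_{t+1}=x_t-\eta G_t(x_t)$ has regret $O(W/\eta+\eta dT)$. This recovers the upper bound in part 1, which is due to [RBGM19].

**Lemma 2.1.** Under both assumptions, let $f,f'$ be convex combinations of losses with $\|f-f'\|_\infty\le w$. Then, at every point,
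$$\|\nabla f-\nabla f'\|\le2w^{2/3},\qquad\|\nabla^2f-\nabla^2f'\|\le5w^{1/3},\qquad\|\nabla f-\nabla f'\|^2\le4w.$$

*Proof.* Put $h=f-f'$ and $s=w^{1/3}$, and let $u$ be a unit vector. Expanding $h(x+su)\mp h(x-su)$ gives
$$2s|\langle\nabla h,u\rangle|\le2w+\tfrac23s^3,\qquad s^2|u^\top\nabla^2h\,u|\le4w+\tfrac23s^3.$$
The third claim follows from the first and $\|\nabla h\|\le2$. ∎

## 3 Nonstationary Regret Bounds under Lipschitz Gradients

### 3.1 Three points in fixed dimension

We split the gradient into differences of slopes at successive scales, as in multilevel Monte Carlo [Gil08]. Fine scales are sensitive to drift, but three points measure them with little noise. Coarse scales are noisy, but they change slowly.

Let $\epsilon=4^{-J}$ and $\rho_j=2^j\epsilon$, so that $\rho_J=\sqrt\epsilon$. Given anchor points $a_0,\dots,a_J$, let $s_j$ be the vector with coordinates $(f_t(a_j+\rho_je_i)-f_t(a_j))/\rho_j$. Put $D_j=s_j-s_{j+1}$ for $j<J$, and $D_J=s_J$. Then $s_0=\sum_jD_j$.

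Write $\partial(p,q)=f_t(p)+f_t(q)-2f_t(\frac{p+q}2)$. For $j<J$ and $h=\rho_je_i$,
$$\rho_jD_{j,i}=\partial(a_j+h,a_{j+1})-\partial(a_j,a_{j+1}+h)-\tfrac12\partial(a_{j+1},a_{j+1}+2h).\tag{1}$$

**Algorithm 1: Multiscale Bandit Gradient Descent.** Start with $x_1$ and all anchors at $0$. In round $t$:

1. Reset $a_j=x_t$ for each $j$ with $\|x_t-a_j\|>\rho_j$.
2. Draw $i$ uniformly. Choose level $j<J$ with probability $4^{-j-1}$, and query the three points of a uniformly chosen term of (1). With the remaining probability, query $a_0$ and $a_0+\epsilon e_i$.
3. Form the importance-weighted estimates $Z_j$ of $D_j$ for $j<J$, and $Z_*$ of $s_0$. Put $Z_J=Z_*-\sum_{j<J}Z_j$.
4. Forecast each coordinate of each $D_j$ by Lemma 3.1. Let $\hat g_t$ be the sum of the forecasts, and set $x_{t+1}=x_t-\epsilon^{3/2}\hat g_t$.

**Theorem 3.1.** For fixed $d$ and $\epsilon\asymp\delta^{2/7}$, Algorithm 1 has regret $\tilde O(T\delta^{4/7})$ under Assumption 2.1.

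We need a forecasting bound of the kind studied in [BW19]. Its proof intersects confidence intervals, following [GN97].

**Lemma 3.1.** Let the real variables $Z_t$ have conditional means $\mu_t$ and conditional second moments at most $v$. Suppose that $\{1,\dots,T\}$ splits into $N$ intervals, possibly random, on each of which $\mu$ oscillates by at most $\epsilon$. There are forecasts $\hat\mu_t$, computed from $v$, $\epsilon$ and the past, with
$$\mathbb E\sum_t(\hat\mu_t-\mu_t)^2\le C\big(T\epsilon^2+v\log^2T\cdot\mathbb EN\big).$$

*Proof.* Let $q=\lceil C\log T\rceil$ and $I_0=[-\sqrt v,\sqrt v]$. For $qm<t$, split the last $qm$ observations into $q$ blocks of length $m$. Let $I_m$ have radius $\epsilon+4\sqrt{v/m}$ and be centered at the median of the block means. Choose $\hat\mu_t\in I_0\cap\dots\cap I_m$, with $m$ as large as possible subject to this set being nonempty.

A block mean deviates from the mean of its $\mu$'s by more than $4\sqrt{v/m}$ with conditional probability at most $1/16$. By Azuma's inequality, with probability $1-T^{-2}$, fewer than half of the blocks deviate for every pair $(t,m)$. On this event, if $t$ has at least $qm$ predecessors in its own interval, then $\mu_t\in I_0\cap\dots\cap I_m$. The error is then at most $2\epsilon+8\sqrt{v/m}$. It is always at most $2\sqrt v$. Summing over each interval proves the claim. ∎

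*Proof of Theorem 3.1.* The second differences of $F_t$ in (1) are $O(\rho_j^2)$. Hence $\mathbb E\|Z_j\|^2\le v_j:=C\rho_j^4/\epsilon^2$ for $j<J$. At most one of $Z_*,Z_0,\dots,Z_{J-1}$ is nonzero, and $\sum_{j<J}v_j\le C$, so the bound also holds for $j=J$.

Let $L=\epsilon^{3/2}\sum_t\|\hat g_t\|$ be the path length. The anchor $a_j$ is reset at most $L/\rho_j$ times. Between resets, $D_j$ changes by at most $C/\rho_j$ times the drift. Lemma 3.1 therefore applies with
$$N\le1+CW/(\rho_j\epsilon)+CL/\rho_j.$$
Put $e_t=\hat g_t-\nabla f_t(x_t)$. Since $\|s_0-\nabla f_t(x_t)\|\le C\epsilon$, summing over levels gives
$$\mathbb E\sum_t\|e_t\|^2\le C\log^3T\,\big(T\epsilon^2+W\epsilon^{-3/2}+\epsilon^{-1/2}\mathbb EL\big)\le\tilde O(T\epsilon^2+W\epsilon^{-3/2})+\tfrac12\mathbb E\sum_t\|\hat g_t\|^2.$$
The last step is Young's inequality. The descent lemma gives
$$\sum_t\Big(\|\nabla f_t(x_t)\|^2+\tfrac12\|\hat g_t\|^2\Big)\le4W\epsilon^{-3/2}+\sum_t\|e_t\|^2.$$
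Finally, a query at level $j$ lies within $C\rho_j$ of $x_t$. Exploration thus adds at most $C\sum_j4^{-j}\rho_j^2\le CJ\epsilon^2$ per round in expectation. The regret is $\tilde O(T\epsilon^2+W\epsilon^{-3/2})$. ∎

### 3.2 Lower bounds from a hidden vector

**Theorem 3.2.**

- (a) $\mathfrak R_2^G=\tilde\Omega(T\delta^{1/2})$.
- (b) For every $k$, $\mathfrak R_k^H=\tilde\Omega(T\delta^{4/7})$.
- (c) For every $k$, $\mathfrak R_k^G=\tilde\Omega(T\delta^{1/2})$ if $d\ge\delta^{-1/2}$.

Let $\omega(x)=\sqrt{1+\|x\|^2}$. Fix a smooth function $\chi$ with values in $[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. The map $\pi_r(x)=\chi(\|x\|/r)x$ has $j$-th derivative $O(r^{1-j})$.

Let $\ell=C\log T$ with $C$ large. In all lower bounds, the Gaussian noise coefficients and hidden vectors are set to zero if their norm exceeds $\ell$. This has probability at most $T^{-10}$ and changes expected regret by $O(T^{-3})$, so we ignore it when computing posteriors. Constant factors in the Lipschitz bounds and the budget are removed by scaling $F_t$.

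*Proof.* Split time into epochs of $n=\lceil d/\epsilon^2\rceil$ rounds. Each epoch has its own vector $\beta\sim N(0,I/d)$, and
$$F_t(x)=\omega(x)+\ell^{-2}\big(\epsilon\langle\beta,\pi_r(x)\rangle+\text{noise}\big).$$
The noise uses fresh variables $\xi_0\sim N(0,1)$ and $\xi,\xi'\sim N(0,I/d)$ in each round:

| Case | $\epsilon$ | $r$ | Noise |
|---|---|---|---|
| (a) | $\delta^{1/4}$ | $\epsilon$ | $\xi_0+\langle\xi,x\rangle$ |
| (b) | $\delta^{2/7}$ | $\sqrt\epsilon$ | $\langle\xi,x\rangle+r\langle\xi',\pi_r(x)\rangle$ |
| (c) | $\delta^{1/4}$ | $1$ | $\langle\xi,\pi_1(x)\rangle$ |

*Admissibility.* In (a) and (b), the required derivatives are bounded, and the budget is at most $C\epsilon r(1+T/n)\le CW$.

In (c) we reduce the drift by planting future vectors behind flat regions, a device used in [CDHS20]. Group the epochs into blocks of $M=\lceil\epsilon^{-2}\rceil\le d$. In epoch $m$ of a block, replace $\epsilon\langle\beta,y\rangle$, where $y=\pi_1(x)$, by
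$$g_m(y)=\epsilon\sum_{i\le m}\langle\beta_i,y\rangle+\epsilon^2\sum_{m<i\le M}\varphi(\langle\beta_i,y\rangle/\epsilon),\qquad\varphi(s)=s\big(1-\chi(|s|/\ell)\big).$$
Truncate the matrix $(\beta_1,\dots,\beta_M)$ at operator norm $\ell$. Then $\|\nabla g_m\|\le C\ell$, $\|\nabla^2g_m\|\le C\ell^2$ and $|g_m-g_{m+1}|\le2\ell\epsilon^2$. Each block uses budget $O(1)$, and there are at most $1+W$ blocks.

Consider the game with the second sum deleted. There the queries are independent of the future $\beta_i$. Since $d^{-1/2}\le\epsilon$, they all satisfy $|\langle\beta_i,y\rangle|<\ell\epsilon$ with probability $1-T^{-10}$. The two games then coincide. So we delete the second sum, and we reveal the past vectors.

*Information.* Call a round *far* if some query has norm greater than $r$. A far round costs at least $r^2/4$, because $\nabla\omega$ dominates there.

After known terms are removed, a combination $\ell^2\sum_ic_iF_t(x_i)$ equals $\epsilon\langle a,\beta\rangle$ plus Gaussian noise, where $a=\sum_ic_i\pi_r(x_i)$. Suppose the noise variance is at most $1/d$.

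- In (c), $\|a\|\le1$.
- In (b), $\|a\|\le1/r$, and $\|a\|\le1$ unless the round is far.
- In (a), either $a=0$ or one point, say $x_1$, has norm below $2r$. In the latter case,
$$\|a\|\le2r|c_1+c_2|+C|c_2|\,\|x_2-x_1\|\le C\big(|c_1+c_2|+\|c_1x_1+c_2x_2\|\big)\le C.$$

By scaling, noiseless combinations have $a=0$. Diagonalizing the noise turns each round into at most $k$ independent measurements with variance $1/d$. The posterior precision of $\beta$ is $d(I+\epsilon^2\sum aa^\top)$. By Jensen's inequality, the posterior covariance has trace at least
$$\Big(1+\frac{\epsilon^2}d\sum\|a\|^2\Big)^{-1}.$$

Consider an epoch of length $n'\le n$. Until it has more than $n'\epsilon^2/r^2$ far rounds, we have $\sum\|a\|^2\le Cn$, so this trace is at least $c$. For $\|x\|\le r$, the gradient is a known vector plus $\ell^{-2}\epsilon\beta$. Every round up to that time therefore has conditional expected cost at least $c\ell^{-4}\epsilon^2$. If that time is reached, the far rounds alone cost $n'\epsilon^2/4$. Hence the expected regret is at least $c\ell^{-4}\epsilon^2T$. ∎

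## 4 Nonstationary Regret Bounds under Lipschitz Hessians

Our algorithms sample a gradient until it becomes statistically visible. This is an online form of adaptive sampling [BBN18].

We use the following inequality of Pinelis [Pin94]. A Hilbert-space martingale with increments at most $a$ and total conditional variance at most $b^2$ exceeds $s$ in norm with probability at most $2\exp(-s^2/(2b^2+2as/3))$.

Take $\Lambda=\lceil Cd\log T\rceil$. With probability $1-T^{-5}$, every mean of $m\ge\Lambda$ consecutive gradient or Hessian samples is within $\sqrt{\Lambda/m}$ of the mean of its targets. Call this the *good event*. Its complement contributes $O(1)$ to the expectations below.

A *hold* at $x$ takes gradient samples there until, for some $m\ge\Lambda$, the mean $\bar G$ of its last $m$ samples has norm at least $20\sqrt{\Lambda/m}$. We call this an *alarm*, with *window* $m$ and *level* $\epsilon=\sqrt{\Lambda/m}$. A hold may also be interrupted. Let $\bar f$ be the mean loss over the window. On the good event,
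$$\|\bar G-\nabla\bar f(x)\|\le\epsilon,\qquad19\epsilon\le\|\nabla\bar f(x)\|\le22\epsilon.\tag{2}$$
The lower bound forces $\epsilon\le1/19$. The upper bound then holds because the first $m-1$ samples of the window raised no alarm.

Windows are disjoint, so the levels satisfy $\sum\epsilon^{-2}\le T/\Lambda$. By Hölder's inequality,
$$\text{a set of alarms with }\textstyle\sum\epsilon^{3/2}\le CW\text{ has size at most }CW^{4/7}(T/\Lambda)^{3/7}.\tag{3}$$

**Lemma 4.1.** An algorithm whose rounds form $N$ holds has regret at most $C\Lambda\,\mathbb EN+\tilde O(T\delta^{4/7})$.

*Proof.* Let $u=\delta^{2/7}$. Cut the holds into at most $N+Wu^{-3/2}$ pieces, each with drift at most $u^{3/2}$. A piece with at most $\Lambda$ rounds costs at most $\Lambda$.

In a piece with $m+1>\Lambda$ rounds, the first $m$ raised no alarm. By Lemma 2.1, on the good event every gradient in the piece has norm at most $21\sqrt{\Lambda/m}+2u$. The piece therefore costs $C(\Lambda+mu^2)$. Summing over pieces proves the claim. ∎

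### 4.1 Four points

Four points let the learner evaluate a quadratic model without moving. The model is minimized by gradient steps, as in [TSJ+18].

**Algorithm 2: Four-Point Bandit Newton Method.** Start at $x=0$ and repeat the following epoch.

1. Hold at $x$, obtaining $\bar G$ and $\epsilon$. Put $z=0$, and start a second hold at $x$.
2. Repeat the following at most $\lfloor\epsilon^{-1/2}\rfloor$ times, stopping if the second hold raises an alarm.
   - Average $\lceil\Lambda/\epsilon\rceil$ Hessian samples at $x$ in the direction of $z$ (any direction if $z=0$), obtaining $\bar Y$. Put $h=\bar G+\|z\|\bar Y$.
   - If $\|h\|\le5\epsilon$, stop. Otherwise set $z\leftarrow z-\epsilon h/\|h\|$.
3. Move to $x+z$.

**Theorem 4.1.** Algorithm 2 has regret $\tilde O(T\delta^{4/7})$.

*Proof.* Work on the good event. Let $\bar f$ belong to the first alarm of an epoch, and let $w$ be the drift over this epoch and the next. Since $\|z\|\le\sqrt\epsilon$, Lemma 2.1 and Taylor's theorem give
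$$\|h-\nabla\bar f(x+z)\|\le\tfrac52\epsilon+5w^{1/3}\sqrt\epsilon.$$
Each update of $z$ therefore lowers $\bar f(x+z)$ by at least $2\epsilon^2-5w^{1/3}\epsilon^{3/2}$.

If $w>\epsilon^{3/2}/1000$, the epoch raises $\bar f$ by at most $5w^{1/3}\epsilon\le500w$.

Suppose instead that $w\le\epsilon^{3/2}/1000$. Then all gradients at $x$ have norm at most $23\epsilon$. The second hold lasts at most $2\Lambda\epsilon^{-3/2}$ rounds. An alarm in it would require a gradient of norm at least $19\epsilon^{3/4}/\sqrt2>23\epsilon$, so none occurs. Two outcomes remain.

- All updates are made, and $\bar f$ falls by at least $\epsilon^{3/2}/2$.
- The loop stops early. Then $\bar f$ has not increased, and $\|\nabla\bar f(x+z)\|\le8\epsilon$. By (2), the next epoch has level at most $\epsilon/2$.

The total decrease of $\bar f$ over all epochs is at most $4W$. Hence $\sum\epsilon^{3/2}\le CW$ over the epochs that are not of the last type. Levels lie in $[T^{-1/2},1]$, so at most $\log_2T$ epochs of the last type occur in a row. Now apply (3) and Lemma 4.1. ∎

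### 4.2 Two points in any dimension

We adapt restarted acceleration [LL23, MT24] to noise and drift.

The routine **Estimate**$(y)$ holds repeatedly at $y$. Samples in the first hold get weight zero. Each later sample gets weight $1/m$, where $m$ is the window of the latest alarm. The routine stops when the weights sum to one, truncating the last weight, and returns the weighted sum of the samples.

A completed hold with window $m_{i+1}$ contributes weight at least $m_{i+1}/m_i$. By the AM–GM inequality, $n$ such holds contribute at least $nT^{-1/n}$. So each call uses $O(\log T)$ holds.

**Algorithm 3: Two-Point Accelerated Method.** Given an integer $K$, start at $x=0$ and repeat the following epoch.

1. Put $v=0$. For at most $K$ steps, and while $\|v\|\le K^{-3}$, set
$$y=x+v,\qquad\hat g=\text{Estimate}(y),\qquad x\leftarrow y-\hat g/3,\qquad v\leftarrow v-\hat g/3.$$
2. If $\|v\|\le K^{-3}$ after $K$ steps, perform $K$ holds at the mean $\bar y$ of the points $y$.
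3. Set $x\leftarrow x+v/2$.

**Theorem 4.2.** With $K\asymp\delta^{-1/15}$, Algorithm 3 has regret $\tilde O(T\delta^{8/15})$. The same bound is attainable without knowing $W$.

*Proof.* We first bound the number $E$ of epochs, for any $K$ at least a large constant $K_0$.

*Noise.* For a call with weights $\lambda_t$ and drift $w$, put
$$f=\sum_t\lambda_tf_t,\qquad g=\nabla f(y),\qquad\zeta=\hat g-g.$$
If the horizon interrupts a call, complete it for the analysis by giving the remaining weight to the exact gradient of $f_T$. On the good event, (2) and Lemma 2.1 show that the weights of the samples satisfy
$$8d\sum_t\lambda_t^2\le8d\max_t\lambda_t\le\|g\|^2/20+w.$$
The weights are predictable. Orthogonality of martingale increments therefore gives
$$\mathbb E\sum_{\rm calls}\|\zeta\|^2\le\frac1{20}\mathbb E\sum_{\rm calls}\|g\|^2+CW.\tag{4}$$
The same bound holds for $\mathbb E\sum_{\rm epochs}\|S\|^2$, where $S$ is the sum of the $\zeta$'s in an epoch. Also $|\mathbb E\sum_{\rm calls}\langle\zeta,v\rangle|\le1$.

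*Potential.* Let $\Psi=3f(x)-f(x-v)+3\|v\|^2$. Taylor's theorem at $y$ gives
$$3f(y)-4f(y-v)+f(y-2v)\le2\langle g,v\rangle+2\|v\|^3.$$
Smoothness gives $3f(y-\hat g/3)\le3f(y)-\langle g,\hat g\rangle+\|\hat g\|^2/6$. Together, these show that one step increases $\Psi$ by at most
$$-\tfrac12\|g\|^2+\tfrac12\|\zeta\|^2-2\langle\zeta,v\rangle+2K^{-9}.$$
Smoothness also gives $2f(x+v/2)+f(x-v)\le3f(x)+\frac34\|v\|^2$. Thus Step 3, followed by the reset of $v$, lowers $\Psi$ by at least $2\|v\|^2$.

Changing $f$ between calls costs $O(W)$ in total, since $\Psi$ depends on $f$ only through its values. Summing and using (4), we get
$$\mathbb E\sum_{\rm epochs}\big(\|v_{\rm end}\|^2+\|S\|^2\big)\le C(W+K^{-8}\mathbb EE).\tag{5}$$

*Counting.* Call a completed epoch *calm* if $\|v_{\rm end}\|\le K^{-3}$, $\|S\|\le K^{-3}$, and its drift is at most $K^{-6}$. By (5), the expected number of other epochs is at most $CWK^6+CK^{-2}\mathbb EE$.

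In a calm epoch we have $\sum\hat g=-3v_{\rm end}$, so the mean of the $g$'s has norm at most $4K^{-4}$. All the points $y$ lie within $K^{-2}$ of the starting point. Lemma 2.1 and Taylor's theorem give $\|\nabla f_t(\bar y)\|\le7K^{-4}$ throughout the epoch. By (2), Step 2 then lasts at least $dK^9$ rounds. Therefore
$$\mathbb EE\le C_1\big(WK^6+T/(dK^9)\big).\tag{6}$$
Each epoch uses $O(K\log T)$ holds, and Lemma 4.1 gives the first claim.

*Unknown $W$.* Start with the least $K=2^iK_0$ above $(T/d)^{1/15}$. Whenever the epoch count would exceed $2^{10}C_1T/(dK^9)$, restart from the origin with $K/2$, unless $K=K_0$.

A phase uses $\tilde O(T/(dK^8))$ holds in expectation. Once $K\le\delta^{-1/15}$, (6) shows that a phase is cut short with conditional probability at most $2^{-9}$. The bound for the next phase is larger only by a factor $2^8$. The expected total is therefore $\tilde O(T\delta^{8/15}/d)$ holds. ∎

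### 4.3 Two points in fixed dimension

In fixed dimension, the learner can afford to learn a preconditioner. Let $\theta$ be a small constant depending on $d$.

In an epoch of level $\epsilon$, the routine **Probe**$(y)$ averages $\lceil\Lambda/(\theta^2\epsilon)^2\rceil$ gradient samples at $y$, starting a new hold after each alarm. It abandons the epoch, without moving, if an alarm has level above $2\epsilon$ or the average has norm above $30\epsilon$. A probe uses $O(1)$ holds.

**Algorithm 4: Two-Point Preconditioned Method.** Start at $x=0$ and repeat the following epoch.

1. Hold at $x$, obtaining $\epsilon$. Put $r=\theta\sqrt\epsilon$, $\hat g=\text{Probe}(x)$ and $B=\frac12\theta\epsilon I$.
2. For each value of $B$, compute the matrix $Y$ with columns $\text{Probe}(x+Be_i)-\hat g$. Perform $\lceil\log_2T\rceil$ updates
$$B\leftarrow B\big(Y^\top Y/\epsilon^2+B^\top B/r^2+I/4\big)^{-1/2}.$$
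3. Minimize $\langle\hat g+Yu/2,Bu\rangle+\theta\|\hat g+Yu\|^{3/2}$ over $\|u\|\le3$. Probe $x+Bu$, and move there.

**Theorem 4.3.** For fixed $d$, Algorithm 4 has regret $\tilde O(T\delta^{4/7})$.

*Proof.* Work on the good event, and define $\bar f,w$ as in Theorem 4.1. Use the potential $\Psi=\bar f(x)+\theta\|\nabla\bar f(x)\|^{3/2}$. The update always keeps $\|B\|\le r$.

Suppose first that $w>r^3$. The gradients at both ends of the move are $O(w^{2/3})$, because of the final probe. By the trapezoid rule and Lemma 2.1, $\Psi$ increases by at most $Cw$.

Now suppose that $w\le r^3$. In this case the implied constants do not depend on $\theta$. Put $g=\nabla\bar f(x)$ and $H=\nabla^2\bar f(x)$. A probe at $x+z$, with $\|z\|\le3r$ and $\|Hz\|\le3\epsilon$, does not abandon the epoch, and it returns $g+Hz+O(\theta^2\epsilon)$.

Let $Q=B^\top(H^2/\epsilon^2+I/r^2)B$. Initially $\frac\epsilon4I\preceq Q\preceq I$. While $Q\preceq I$, the matrix in parentheses in Step 2 lies between $Q$ and $Q+I/2$. The update thus preserves $Q\preceq I$. If $\lambda$ is the least eigenvalue of $Q$, the new least eigenvalue is at least $\lambda/(\lambda+\frac12)$. After Step 2 we have $Q\succeq I/4$. So Step 3 considers every $z$ with $\|z\|\le r$ and $\|Hz\|\le\epsilon$.

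Choose a unit eigenvector $v$ of $H$ with $a=\langle g,v\rangle/\epsilon\ge19/\sqrt d$, and write its eigenvalue as $\mu\epsilon/r$. Put $p=1/\max(1,|\mu|)$ and $q=\mu p$. For $z=sprv$ with $|s|\le1$,
$$\langle g+Hz/2,z\rangle+\theta\|g+Hz\|^{3/2}=\epsilon r\Big[p\sigma+\big(\|g\|^2/\epsilon^2+2q\sigma\big)^{3/4}\Big],\qquad\sigma=as+qs^2/2.$$
The bracket is concave in $\sigma$. It is nonconstant near zero, because $\max(p,|q|)=1$. Zero is interior to the range of $\sigma$, so some $s$ strictly lowers the bracket. By compactness of the parameter set, the gain is at least a constant $c$ depending only on $d$.

Estimation, Taylor and drift errors total $O(\theta^2\epsilon r)$. For small $\theta$, the epoch therefore lowers $\Psi$ by at least $c\epsilon r/2$.

Summing both cases gives $\sum\epsilon^{3/2}\le CW$ over completed epochs. Each epoch uses $O(\log T)$ holds, so (3) and Lemma 4.1 apply. ∎

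## 5 A Lower Bound for Two and Three Points in High Dimension

**Theorem 5.1.** If $d\ge\delta^{-8/3}$, then $\mathfrak R_k^H=\tilde\Omega(T\delta^{8/15})$ for $k\in\{2,3\}$.

We turn a learner with small regret into a solver for many linear systems that share a random matrix. Lower bounds for exact matrix-vector products are known [BHSW20, DEM26]. We need a bound for noisy scalar measurements, in terms of how much they reduce the posterior variance.

Put
$$K=\lfloor\delta^{-1/15}\rfloor,\qquad M=K^6,\qquad z=1-1/K,\qquad\gamma=K^{-2}/2.$$
Then $K$ is large and $d\ge K^{40}$. Let $H$ be a centered Gaussian symmetric matrix with covariance $\Sigma_0=\frac2dI$ in the Frobenius inner product. Put $A=(z+1/z)I-H$. We use two standard facts.

- The event $\mathcal G=\{\|H\|\le2+\gamma\}$ fails with probability at most $2e^{-d\gamma^2/4}$ [DS01]. On $\mathcal G$ we have $\gamma I\preceq A\preceq5I$.
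- The expected spectral distribution function of $H$ is uniformly within $Cd^{-1/4}$ of that of the semicircle law [Bai93].

A *scheme* adaptively makes a bounded number of observations. Each is either a *noisy measurement* $\langle a,H\rangle+N(0,2/d)$, with $a$ symmetric, or an *exact product* $Hy$. The posterior is Gaussian. Write $\bar H$ for its mean and $\Sigma$ for its covariance, and let $V$ be the posterior expectation of $(H-\bar H)^2$. Define
$$\tau=\mathbb E\operatorname{tr}(\Sigma_0-\Sigma_{\rm end})=\mathbb E\operatorname{tr}(V_0-V_{\rm end})=\mathbb E\|\bar H_{\rm end}\|_F^2.$$

**Lemma 5.1.** Suppose that a scheme outputs $y_1,\dots,y_M$ with
$$\frac1M\sum_m\mathbb P\big(\mathcal G\text{ and }\|y_m-A^{-1}e_m\|\le1\big)\ge0.999.$$
Then $\tau\ge cMK/\log K$.

*Proof.* We may assume $\tau\le MK$. Extend $\lambda\mapsto(z+1/z-\lambda)^{-1}$ from $[-2-\gamma,2+\gamma]$ to a smooth nondecreasing function $\phi$ with $0\le\phi\le CK^2$ and $\phi'\le CK^4$. Put
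$$R=\phi(H),\qquad B=(e_1,\dots,e_M),\qquad X=RB.$$
The map $H\mapsto R$ is $CK^4$-Lipschitz in Frobenius norm. On $\mathcal G$ we have $R=A^{-1}$, and its derivative in direction $U$ is $RUR$.

*Step 1: the posterior mean of $X$ becomes large.* The semicircle integrals of $\phi$ and $\phi^2$ are $z$ and $z^2/(1-z^2)\in[K/3,K/2]$. By orthogonal invariance and [Bai93], both $\mathbb ER$ and $\mathbb ER^2$ are scalar matrices, with
$$\mathbb ER=\big(z+O(K^{-8})\big)I,\qquad\mathbb ER^2=\Big(\frac{z^2}{1-z^2}+O(K^{-6})\Big)I.$$
The Gaussian Poincaré inequality bounds the variance of each entry of $R^2$ by $CK^{12}/d$. Hence $\frac K4I\preceq X^\top X\preceq KI$ with probability $1-O(K^{-18})$.

Project each $y_m$ onto the ball of radius $\sqrt K$. The resulting estimate of $X$ has mean squared Frobenius error at most $0.004MK+O(M)\le MK/128$. The posterior mean $\bar X_{\rm end}$ does at least as well. So with probability at least $1/2$, we have both $\|X-\bar X_{\rm end}\|_F^2\le MK/32$ and $X^\top X\succeq\frac K4I$. By Mirsky's inequality, at least $M/2$ singular values of $\bar X_{\rm end}$ are then at least $\sqrt K/4$.

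Set $\alpha=16e^{12}/K$ and
$$\Psi=\log\det\big(I+\bar X^\top(V+\alpha I)\bar X\big).$$
Since $V_0=(1+1/d)I$, we conclude that
$$\Psi_0\le2M,\qquad\mathbb E\Psi_{\rm end}\ge3M.\tag{7}$$

*Step 2: $\Psi$ grows slowly.* We reveal each measurement continuously, as a Brownian motion with drift $\langle a,H\rangle$. This is the viewpoint of stochastic localization [Eld13]. An exact product consists of $d$ such observations, each run for infinite time. The processes $\bar X$ and $V$ are bounded and converge, so we may concatenate the time intervals.

Put $U_s=\Sigma_sa_s$, a symmetric matrix. For bounded $X$, the filtering equation [LS01] reads $d\bar X=\operatorname{Cov}_s(X,\langle a_s,H\rangle)\,dw_s$, where $w$ is a Brownian motion. Gaussian integration by parts then gives
$$d\Sigma=-U\otimes U\,ds,\qquad dV=-U^2ds,\qquad d\bar X=\mathbb E_s\big[D\phi(H)[U]\,B\big]\,dw_s.$$
Write the last coefficient as $zU\bar X+E$. Since $V+\alpha I\preceq(1+2\alpha)I$, the drift of $\bar X^\top(V+\alpha I)\bar X$ satisfies
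$$-\bar X^\top U^2\bar X+(zU\bar X+E)^\top(V+\alpha I)(zU\bar X+E)\preceq5\alpha\bar X^\top U^2\bar X+\frac6\alpha E^\top E.$$
The function $\log\det$ is concave, and
$$\bar X\big(I+\bar X^\top(V+\alpha I)\bar X\big)^{-1}\bar X^\top\preceq(V+\alpha I)^{-1}.$$
By Itô's formula, the drift of $\Psi$ is therefore at most
$$5\alpha\operatorname{tr}\big((V+\alpha I)^{-1}U^2\big)+\frac6\alpha\|E\|_F^2.$$
The trace integrates to $\log\det(V_0+\alpha I)-\log\det(V_{\rm end}+\alpha I)$. By convexity in each eigenvalue, this is at most $\log(1+2/\alpha)\operatorname{tr}(V_0-V_{\rm end})$. With (7), we obtain
$$M\le5\alpha\log(1+2/\alpha)\,\tau+\frac6\alpha\,\mathbb E\int\|E_s\|_F^2\,ds.\tag{8}$$

*Step 3: the error is small.* Define the linear map $\mathcal L(U)=\mathbb E_{\rm end}[(R-zI)URB]$. Then $E_s$ differs from $\mathbb E_s\mathcal L(U_s)$ by at most $CK^4\|U_s\|_F\,\mathbb P_s(\mathcal G^c)$. Since $\int\|U_s\|_F^2ds\le d+1$, the expected integral of the square of this difference is at most $CK^8d\,\mathbb P(\mathcal G^c)\le1$.

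Next, $\int U\otimes U\,ds\preceq\frac2dI$. Let $H'$ be a conditionally independent draw from the final posterior, and put $R'=\phi(H')$. Jensen's inequality gives
$$\mathbb E\int\|\mathbb E_s\mathcal L(U_s)\|_F^2\,ds\le\frac2d\,\mathbb E\sum_{i,j}\|\mathcal L(e_ie_j^\top)\|_F^2=2\,\mathbb E\big[t(H')\operatorname{tr}(B^\top RR'B)\big],$$
where $t(H')=\frac1d\operatorname{tr}\big((R-zI)(\phi(H')-zI)\big)$. For fixed $H$, the function $t$ is $CK^6/\sqrt d$-Lipschitz.

Write $H'=\bar H+\Sigma^{1/2}Z$, where $Z$ is an independent standard Gaussian. Put $H''=\Sigma_0^{1/2}Z$, which is independent of $H$. Then
$$\mathbb E\|H'-H''\|_F^2=\tau+\mathbb E\operatorname{tr}\big(\Sigma_0^{1/2}-\Sigma^{1/2}\big)^2\le2\tau.$$
Given $H$, the variable $t(H'')$ has mean $O(K^{-6})$ and standard deviation $O(K^6/d)$. Therefore
$$\mathbb E|t(H')|\le CK^{-6}+CK^6\sqrt{\tau/d}\le CK^{-6}.$$
Since $|\operatorname{tr}(B^\top RR'B)|\le CMK^4$, the last term of (8) is $O(M/K)$. The lemma follows. ∎

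To bound $\tau$ from above, we track the directions in which the scheme has learned much. Maintain a subspace $S$ and a matrix $\mathcal C$, both initially zero. Let $P$ be the projector onto $S^\perp$.

- After an exact product $Hy$, add $y$ to $S$.
- After a noisy measurement $a$, add $(PaP)^2/d$ to $\mathcal C$. Then, while some unit vector $y\perp S$ has $y^\top\mathcal Cy\ge1/8$, add it to $S$.

**Lemma 5.2.** If $q$ exact products have been made, then
$$\dim S\le q+8\operatorname{tr}\mathcal C,\qquad\operatorname{tr}(\Sigma_0-\Sigma)\le2q+18\operatorname{tr}\mathcal C.$$
Moreover, $x^\top Vx\ge(\frac34-\frac{\dim S}d)\|Px\|^2$ for every $x$.

*Proof.* The vectors added by the second rule are orthonormal, and $\mathcal C$ only increases. This proves the first bound.

Let $\Pi a=PaP$. Revealing $H-\Pi H$ can only reduce the covariance, and it determines all the exact products. Using $(I+J)^{-1}\succeq I-J$ for $J\succeq0$, we get
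$$\tfrac d2\Sigma\succeq\Pi-\sum_s\Pi a_s\otimes\Pi a_s,\tag{9}$$
where the sum is over noisy measurements. The kernel of $\Pi$ has dimension at most $d\dim S$, and $\sum_s\|\Pi a_s\|_F^2\le d\operatorname{tr}\mathcal C$. Taking traces proves the second bound.

Finally, evaluate (9) on $(e_ix^\top+xe_i^\top)/2$ and sum over $i$. This gives
$$\tfrac d2\,x^\top Vx\ge\tfrac12(d-\dim S)\|Px\|^2-\sum_s\|Pa_sPx\|^2.$$
The last sum is at most $d\,(Px)^\top\mathcal C(Px)\le\frac d8\|Px\|^2$. ∎

We now define the hard losses. Put $\epsilon=\gamma^2$. Let $\psi$ be a fixed smooth function that is constant near $\pm\infty$, with $\psi(s)=s$ on $[-1,1]$ and $|\psi'|\le1$. Let $h$ be smooth and nondecreasing, zero on $[0,\frac12]$, with a large constant slope on $[1,\infty)$. For a unit vector $b$, set
$$f(x)=\tfrac12\chi(\|x\|)\,x^\top Ax+h(\|x\|)-2\gamma\epsilon\,\psi\big(\langle b,x\rangle/(2\gamma)\big).$$
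On $\mathcal G$, the first three derivatives of $f$ are bounded. Changing $b$ costs drift $O(K^{-6})$, and changing $H$ costs $O(1)$.

The radial derivative is at least $1$ outside the unit ball, and at least $\gamma\|x\|-\epsilon$ inside it. Hence, on $\mathcal G$,
$$\|\nabla f(x)\|\le\epsilon/2\quad\Longrightarrow\quad\|x\|\le2\gamma\ \text{ and }\ \|Ax-\epsilon b\|\le\epsilon/2.\tag{10}$$

Given an orthogonal projector $P$, the feedback is
$$F(x)=f(x)+\xi_0+\langle\xi_1,x\rangle+\xi_2\,\omega(x)+\xi_3\,\omega(Px).$$
Here $\xi_1\sim N(0,2I/d)$ and $\xi_0,\xi_2,\xi_3\sim N(0,1)$ are independent. For $k=2$ we omit the last two terms.

**Lemma 5.3.** Let $k\le3$. Given $b$ and $P$, one round is equivalent to at most three noisy measurements $a$, each with $\|a\|_F\le C$. If all the queries lie in the unit ball, then also
$$\|PaP\|_F\le C\big(d^{-1/2}+\max_i\|Px_i\|\big).$$

*Proof.* Let $\Phi(x)=\frac12\chi(\|x\|)xx^\top$. Up to known terms and sign, $\sum_ic_iF(x_i)$ measures $a=\sum_ic_i\Phi(x_i)$. We diagonalize the noise. It is enough to prove the bounds when the noise variance is at most $2/d$, since scaling then shows that noiseless combinations have $a=0$.

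Under this variance bound, $\|\sum_ic_ix_i\|\le1$. The coefficients of the scalar noise variables are all $O(d^{-1/2})$. If every query has norm at least $2$, then $a=0$. Otherwise, subtract $\sum_ic_i$ from the coefficient of a query with norm below $2$. This changes $a$ and all these sums by $O(d^{-1/2})$. We may therefore assume $\sum_ic_i=0$.

Up to sign and order, three numbers with sum zero have the form $s(-1,p,1-p)$, with $s\ge0$ and $p\in[0,1]$. Put $\bar x=px_2+(1-p)x_3$, so that $s\|\bar x-x_1\|\le C$. For any function $g$,
$$\sum_ic_ig(x_i)=s\big(g(\bar x)-g(x_1)\big)+\mathcal J(g),\qquad\mathcal J(g)=s\big(pg(x_2)+(1-p)g(x_3)-g(\bar x)\big).$$
For $k=2$ we have $p=1$ and $\mathcal J=0$. For $k=3$, the functional $\mathcal J$ is nonnegative on convex functions, and the variance bound gives $\mathcal J(\omega)\le C$.

Let $E$ be symmetric with $\|E\|_F=1$. The function $g=\langle E,\Phi\rangle$ is $C$-Lipschitz, and $C\omega\pm g$ is convex. Thus $|\mathcal J(g)|\le C$, and so $\|a\|_F\le C$.

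Now suppose all queries lie in the unit ball, and put $\rho=\max_i\|Px_i\|$. On their convex hull, both $\omega(Px)$ and $g(x)=\frac12x^\top PEPx$ are $\rho$-Lipschitz, and $3\omega(Px)\pm g(x)$ is convex. Hence
$$|\mathcal J(g)|\le3\mathcal J(\omega\circ P)\le C(d^{-1/2}+\rho).$$
This proves the second bound. ∎

**Remark 1.** This is the step that fails for four points. With three points, curvature is seen only through a Jensen gap, which a random multiple of a convex function can mask. The four-point pattern $(1,-1,-1,1)$ has no such sign structure.

*Proof of Theorem 5.1.* A *block* has $n=dK^{15}$ rounds, split into $M$ equal epochs. A block instance consists of a matrix $H\in\mathcal G$, a unit vector $b_m$ for each epoch, and a rule that computes $P$ from past queries. Its drift is $O(1)$.

Let $\theta=c'/\log^2K$, with $c'$ small. We claim that every learner has regret above $\theta n\epsilon^2$ on some block instance. Suppose that some learner does not. We build a scheme from it.

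Start with $y_m=0$ and residuals $\rho_m=e_m$. Make $p=\lceil\log_2(1/\gamma)\rceil$ passes of the following form.

1. Put $b_m=\rho_m/\|\rho_m\|$, choosing any unit vector if $\rho_m=0$.
2. Simulate a fresh copy of the learner for one block, using Lemma 5.3 and the projector $P$ of Lemma 5.2.
3. Let $x_m$ be the first query in a uniformly random round of epoch $m$. Add $\|\rho_m\|x_m/\epsilon$ to $y_m$.
4. Recompute each $\rho_m=e_m-Ay_m$ with one exact product.

Given $H\in\mathcal G$ and the earlier passes, each pass is a valid block instance. By Markov's inequality and (10), it halves all but an expected fraction $4\theta$ of the residuals. A residual of norm at most $\gamma$ implies $\|y_m-A^{-1}e_m\|\le1$. Since $4p\theta+\mathbb P(\mathcal G^c)\le0.001$, Lemma 5.1 gives
$$\tau\ge cMK/\log K.\tag{11}$$

On the other hand, Lemmas 5.2 and 5.3 give $\dim S\le CpK^{15}\le d/4$ at all times. Inside the unit ball, $\nabla f(x)$ is a known vector minus $Hx$. For a query there,
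$$\|Px\|^2\le2x^\top Vx\le2\,\mathbb E\big[\|\nabla f(x)\|^2\mid\text{the scheme's past}\big].$$
On $\mathcal G$, a query outside the unit ball costs at least $1$. The event $\mathcal G^c$ contributes at most $C\,\mathbb E[(1+\|H\|^2)\mathbf 1_{\mathcal G^c}]\le1/d$ per round. Lemma 5.3 now gives
$$\mathbb E\operatorname{tr}\mathcal C\le\frac{Cpn}d\Big(\theta\epsilon^2+\frac1d\Big)\le Cp\theta MK.$$
By Lemma 5.2, $\tau\le2pM+Cp\theta MK$. For small $c'$ and large $K$, this contradicts (11). The claim is proved.

Finally, concatenate $\lfloor T/n\rfloor\asymp W$ blocks, and keep the last loss for any remaining rounds. Once the earlier instances are fixed, the learner's behavior in the next block is that of a randomized block learner. We can therefore choose hard instances one after another, before play begins.

The total budget is $O(W)$, and the regret is at least $cT\epsilon^2/\log^2K$. Truncate the noise as in Section 3.2, and multiply $F$ by $c/\ell$. The instance is now admissible, and its regret is $\tilde\Omega(TK^{-8})=\tilde\Omega(T\delta^{8/15})$. ∎

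Together with Sections 3 and 4 and monotonicity in $k$, this proves Theorem 2.1. The same arguments cover gradient feedback.

**Corollary 5.1.** Suppose the learner instead plays one point per round and sees $\nabla F_t(x_t)$. Under both assumptions, for small $W/T$ and $d\ge(T/W)^{8/3}$, the minimax regret is $\tilde\Theta(T^{7/15}W^{8/15})$.

*Proof.* For the upper bound, use $\nabla F_t$ as the gradient sample. It is unbiased and has norm at most one. Lemma 4.1 and Theorem 4.2 therefore hold with $d$ replaced by $1$.

For the lower bound, take $K=\lfloor(T/W)^{1/15}\rfloor$, blocks of $K^{15}$ rounds, and noise $\langle\xi_1,x\rangle$. A round consists of the $d$ noisy measurements $a_i=\partial_i\Phi(x)$. Each satisfies the bounds of Lemma 5.3. A block again contains $dK^{15}$ measurements, and the rest of the proof is unchanged. ∎

## 6 Discussion

The number of queries per round changes the minimax exponent in nonstationary nonconvex optimization. A third point helps in fixed dimension because it separates slowly changing scales from quickly changing ones. A fourth point helps in high dimension because it supplies Hessian-vector products without visiting points where the gradient is large.

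Several questions remain: (i) the rates at intermediate dimensions, outside the cases covered by Theorem 2.1; (ii) whether the three-point bound in Theorem 5.1 holds with independent noise; (iii) a version of Algorithm 1 that does not use $W$; and (iv) the rates when $k$ grows with $d$ or $T$.

## 7 A Summary of Regret Bounds

| Smoothness | Dimension | $k=2$ | $k=3$ | $k\ge4$ | Upper bounds | Lower bounds |
|---|---|---|---|---|---|---|
| Lipschitz gradient | fixed | $1/2$ | $4/7$ | $4/7$ | [RBGM19], Thm 3.1 | Thm 3.2(a), (b) |
| Lipschitz gradient | $d\ge\delta^{-1/2}$ | $1/2$ | $1/2$ | $1/2$ | [RBGM19] | Thm 3.2(c) |
| Lipschitz Hessian | fixed | $4/7$ | $4/7$ | $4/7$ | Thm 4.3 | Thm 3.2(b) |
| Lipschitz Hessian | $d\ge\delta^{-8/3}$ | $8/15$ | $8/15$ | $4/7$ | Thms 4.1, 4.2 | Thms 3.2(b), 5.1 |

**Table 1.** The exponent $\alpha$ for which the minimax regret is $\tilde\Theta(T\delta^\alpha)$, where $\delta=dW/T$. A larger exponent means smaller regret.
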